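\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\LARGE \bf
With Auxiliary Agents, Network Topology Can Enforce Every Finite Hierarchy of Supporters in the Friedkin-Johnsen Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study a strongly connected directed network in which two stubborn agents compete under the Friedkin-Johnsen model. The topology can force one agent to support a competitor more than another agent does, whatever the edge weights. These comparisons form a hierarchy, which determines the edge modifications that always increase the competitor's influence. We ask which hierarchies can occur. We show that \textit{every partial order on $N$ agents occurs} in a network with $O(N^2)$ auxiliary agents and edges, and that some orders need $\Omega(N^2/\log N)$ edges. Feedback among the non-stubborn agents is essential. When every cycle other than a self-loop contains a stubborn agent, the orders that occur are exactly those without a crown. Finally, networks with a global communicator, an agent lying on all such cycles, can enforce every crown but cannot enforce a certain order with three levels, however many auxiliary agents they use.
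\end{abstract}

\section{INTRODUCTION}

When two parties compete for the opinion of a group, the members of the group side with them to different degrees. Part of this difference comes from how much the members trust their contacts, which is hard to measure. Another part is already fixed by who listens to whom. The Friedkin-Johnsen (FJ) model \cite{FJ} separates the two, as the edge weights and the topology of a network. It also assigns to each stubborn agent an \textit{influence centrality} \cite{Friedkin}, its share in the mean final opinion.

Shrinate, Seshadri and Tripathy \cite{SST} use the topology to raise the influence centrality of one of two stubborn agents. Their edge modification $(a,b,d)$ moves some of the attention of agent $b$ from $d$ to $a$. In networks of type $\mathcal{C}^1$, where a single \textit{global communicator} lies on all cycles other than self-loops, they give sufficient conditions for $a$ to be a better supporter than $d$ under all weights. The modification is then certain to help.

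Such guarantees can be chained, so together they arrange the agents in a hierarchy. \textit{Which hierarchies can a topology enforce, and does a global communicator restrict them?} The answer tells us whether the guarantees obey any law besides transitivity.

\textit{Related Literature:}
Final opinions in the FJ model can be expressed through absorption probabilities of a random walk \cite{GTT}. The comparison of such probabilities under all weights is known in verification as the \textit{never-worse relation}. Le Roux and P\'erez \cite{LP} characterise it and prove it coNP-complete through the two disjoint paths problem \cite{FHW}. The authors in \cite{EPR} compute its equivalence classes for Markov chains in polynomial time. In \cite{SJK}, the order of an acyclic chain is built by inserting each state between the common bounds of its successors, and cycles are treated by a heuristic. For acyclic digraphs, Thomassen \cite{Tho} describes when two prescribed disjoint paths fail to exist. These works analyse a given graph. To our knowledge, the orders that arise as the graph varies have not been determined.

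Our contributions are the following:
\begin{itemize}
\item We show that every finite partial order is enforced on a subset of the agents of some strongly connected network. In the worst case, the number of edges we use is optimal up to a logarithmic factor.
\item For networks in which the stubborn agents meet every cycle other than a self-loop, we show that the hierarchies are exactly the dismantlable lattices with at least two elements. The orders enforced on subsets of agents are exactly the crown-free ones.
\item We prove that the orders enforced by networks of type $\mathcal{C}^1$ lie strictly between the crown-free orders and all orders.
\end{itemize}

Sec. \ref{sec:pre} recalls the model and some order theory, and Sec. \ref{sec:prob} states the problem. Sec. \ref{sec:topo} develops the topological tools. Sec. \ref{sec:main} contains the main results, Sec. \ref{sec:ex} works through an example and Sec. \ref{sec:conc} concludes. The theorems are proved in Appendix A and the lemmas of Sec. \ref{sec:topo} in Appendix B.

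\section{PRELIMINARIES}
\label{sec:pre}
A \textit{network} is a strongly connected digraph $\G=(\mathcal{V},\mathcal{E})$ on $n$ nodes, with two distinguished nodes $s_1\neq s_2$ called the stubborn agents. An edge $(i,j)$, also written $i\to j$, means that $j$ listens to $i$. Self-loops are allowed, but we do not count them as cycles. A walk may repeat nodes. A path may not, and it may consist of a single node. Two paths are disjoint if they have no node in common.

Following \cite{SST}, a network is of \textit{type $\mathcal{C}^1$} if some node $m$ lies on all its cycles. Such a node is a \textit{global communicator}.

\subsection{Friedkin-Johnsen Model}
A \textit{weighting} of $\G$ is a pair $(W,\beta)$. Here $W=[w_{ij}]$ is row-stochastic with $w_{ij}>0$ exactly when $(j,i)\in\mathcal{E}$. The matrix $\beta$ is diagonal, with $\beta_{s_1},\beta_{s_2}\in(0,1)$ and all other entries zero. The opinions obey
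\begin{align}
\mathbf{x}(k+1)=(I-\beta)W\mathbf{x}(k)+\beta\mathbf{x}(0).
\end{align}
By strong connectivity, $(I-\beta)W$ has spectral radius less than one. Hence $\mathbf{x}(k)\to F\mathbf{x}(0)$, where $F=(I-(I-\beta)W)^{-1}\beta$. We call $\sigma_i=F_{i,s_1}$ the \textit{support} of agent $i$ for $s_1$. The influence centralities are $c_{s_1}=\frac1n\sum_i\sigma_i$ and $c_{s_2}=1-c_{s_1}$.

\subsection{Crowns and dismantlable lattices}
All partially ordered sets (posets) in this paper are finite and non-empty. A \textit{crown} in a poset consists of elements $u_1,\dots,u_k,v_1,\dots,v_k$, with $k\geq3$, such that
\begin{align}
\label{eq:crown}
u_j\leq v_i \iff j\in\{i,i+1\} \pmod k .
\end{align}
By transitivity, eqn. \eqref{eq:crown} forces the $2k$ elements to be distinct and to have no other comparabilities. A lattice $L$ is \textit{dismantlable} if it has sublattices $L_1\subset L_2\subset\dots\subset L_{|L|}=L$ with $|L_i|=i$.

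\begin{lemma}[\cite{KR}]
\label{lem:KR}
A finite lattice is dismantlable if and only if it contains no crown.
\end{lemma}

We also use the MacNeille completion of a poset $\Pi$ \cite{Mac}. This is a finite lattice containing $\Pi$ as a subposet, in which every element is the meet of the elements of $\Pi$ above it and the join of those below it.

\section{PROBLEM FORMULATION}
\label{sec:prob}
\begin{definition}[\cite{SST}]
Let $a,b,d$ be distinct nodes with $(d,b)\in\mathcal{E}$. An \textit{edge modification} $(a,b,d)$ subtracts an amount $w\in(0,w_{bd})$ from $w_{bd}$ and adds it to $w_{ba}$, creating the edge $(a,b)$ if needed.
\end{definition}

Unlike \cite{SST}, we do not require the network to be of type $\mathcal{C}^1$ before or after the modification.

\begin{definition}
For nodes $a$ and $d$, we write $d\preceq a$ if $\sigma_d\leq\sigma_a$ for every weighting of $\G$. The nodes are \textit{equivalent} if also $a\preceq d$, and otherwise we write $d\prec a$. The poset of equivalence classes is the \textit{hierarchy} of $\G$.
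\end{definition}

\begin{definition}
A network $\G$ \textit{enforces} a poset $\Pi$ if there is a map $\varphi:\Pi\to\mathcal{V}$ such that
\begin{align*}
v\leq u\ \text{in}\ \Pi \iff \varphi(v)\preceq\varphi(u).
\end{align*}
The agents outside $\varphi(\Pi)$ are \textit{auxiliary}.
\end{definition}

This asks for two things. Each comparison of $\Pi$ must hold under all weights, and each incomparable pair must be ranked in either way by suitable weights. Our problem is to determine which posets can be enforced.

\section{Key Topological Properties of the Hierarchy}
\label{sec:topo}
\subsection{Linkages}
A \textit{linkage} for an ordered pair $(a,d)$ is a pair $(P,Q)$ of disjoint paths, $P$ from $s_2$ to $a$ and $Q$ from $s_1$ to $d$. If one exists, $(a,d)$ is \textit{linked}. Let $h_i$ be the probability that the Markov chain with transition matrix $W$, started at $i$, visits $s_1$ before $s_2$.

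\begin{lemma}
\label{lem:link}
Let $a$ and $d$ be nodes of a network.
\begin{enumerate}
\item[(i)] For each weighting, $\sigma_a-\sigma_d$ has the sign of $h_a-h_d$. So does the change in $c_{s_1}$ under any modification $(a,b,d)$.
\item[(ii)] $d\preceq a$ if and only if $(a,d)$ is not linked.
\item[(iii)] If $d\prec a$, then $\sigma_d<\sigma_a$ for every weighting.
\end{enumerate}
\end{lemma}

Part (ii) is in essence due to Le Roux and P\'erez \cite[Theorem 3 and the proof of Theorem 4]{LP}, and the other parts are routine. We include a proof for completeness. By Lemma \ref{lem:link}, a modification $(a,b,d)$ always helps $s_1$ if $d\prec a$, always helps $s_2$ if $a\prec d$, and is redundant if $a$ and $d$ are equivalent. If they are incomparable, the weights decide whom it helps.

\subsection{Selectors}
Our main construction rests on a digraph that forces two disjoint paths to make the same choice among $r$ options. As in the switches of \cite{FHW}, each path returns through a part of the graph that the other has traversed.

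\begin{definition}
For $r\geq1$, the \textit{selector} $\Sigma_r$ has the $10r+2$ nodes $p_t,q_t$ $(0\leq t\leq 2r)$ and $o_t,y_t,z_t$ $(1\leq t\leq 2r)$. Its \textit{forward edges} are, for $1\leq t\leq 2r$,
\begin{align*}
p_{t-1}&\to y_t\to p_t, & p_{t-1}&\to o_t\to p_t,\\
q_{t-1}&\to z_t\to q_t, & q_{t-1}&\to o_t\to q_t .
\end{align*}
Its \textit{return edges} are, for $1\leq i\leq r$,
\begin{align*}
z_{2i+2}&\to z_{2i}, & z_{2i+2}&\to z_{2i-1},\\
y_{2i+1}&\to y_{2i}, & y_{2i+1}&\to y_{2i-1},
\end{align*}
where $z_{2r+2}$ stands for $p_{2r}$ and $y_{2r+1}$ for $q_{2r}$. Its \textit{outputs} are $\alpha_i=z_{2i-1}$ and $\delta_i=y_{2i}$ for $1\leq i\leq r$.
\end{definition}

Thus two lanes run side by side, and at stage $t$ at most one of them can use the shared node $o_t$. Note that no edge enters $p_0$ or $q_0$. Every node is reachable from one of them, every output is reachable from both, and every node reaches an output.

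\begin{lemma}
\label{lem:sel}
In $\Sigma_r$, the following hold.
\begin{enumerate}
\item[(i)] Disjoint paths from $p_0$ to $\alpha_i$ and from $q_0$ to $\delta_j$ exist if and only if $i=j$.
\item[(ii)] Disjoint paths from $p_0$ to $\alpha_i$ and from $q_0$ to $\alpha_j$ exist whenever $i\neq j$.
\end{enumerate}
\end{lemma}

\subsection{Linkages and the global communicator}
The next two lemmas limit what a network of type $\mathcal{C}^1$ can enforce. The first holds in every network.

\begin{lemma}
\label{lem:last}
Let $(P,Q)$ be a linkage for $(a,d)$. Consider a walk from a stubborn agent to a node $v$, and let $x$ be its last node on $P\cup Q$. If $v\preceq a$, then $x\in P$. If $d\preceq v$, then $x\in Q$.
\end{lemma}

\begin{lemma}
\label{lem:three}
Let $\G$ have a non-stubborn global communicator $m$. For $i=1,2,3$, let $(P_i,Q_i)$ be a linkage for $(a_i,d_i)$ with $m\notin Q_i$, and suppose that $d_j\preceq a_i$ whenever $i\neq j$. Then there are $i\neq j$ such that $m\in P_i$ and the last node of $Q_j$ on $P_i$ comes before $m$ on $P_i$.
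\end{lemma}

\section{Identification of Enforceable Hierarchies}
\label{sec:main}
We begin with general networks, where the hierarchy is subject to no restriction.

\begin{thm}
\label{thm:univ}
Let $\Pi$ be a poset with $N$ elements and $\rho$ pairs $v\leq u$, so that $N\leq\rho\leq N(N+1)/2$. Then $\Pi$ is enforced by a network with $n\leq25\rho+2$ agents and at most $4n$ edges, in which each non-stubborn agent listens to at most three agents. Moreover, for some posets with $N$ elements, every enforcing network has $\Omega(N^2/\log N)$ edges.
\end{thm}

The construction is explicit. It adds the comparisons of $\Pi$ one lower element at a time. At each step, the network built so far is placed in a feedback loop with a selector and a reversed selector. With Lemma \ref{lem:link}, we obtain the following.

\begin{cor}
\label{cor:mod}
Prescribe any partial order on $N$ agents. There is a network with $O(N^2)$ agents, containing them, with the following property. A modification $(a,b,d)$, with $a$ and $d$ among the $N$ agents, increases $c_{s_1}$ for all weightings if $d<a$ and decreases it for all weightings if $a<d$. Otherwise, it increases $c_{s_1}$ for some weightings and decreases it for others.
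\end{cor}

In our network, $b=s_1$ is available for every such pair $a,d$. So any pattern of guaranteed modifications that forms a strict partial order does occur. Lemma \ref{lem:link} also turns Theorem \ref{thm:univ} into a statement about Markov chains: every finite poset embeds in the never-worse relation of some chain.

The construction uses many cycles that avoid the stubborn agents. \textit{What can be enforced without them?}

\begin{thm}
\label{thm:lat}
Consider the networks in which every cycle contains a stubborn agent.
\begin{enumerate}
\item[(i)] The hierarchy of each such network is a dismantlable lattice.
\item[(ii)] Every dismantlable lattice with $n\geq2$ elements is the hierarchy of such a network with exactly $n$ agents, in which $s_1$ is a global communicator.
\item[(iii)] A poset is enforced by some such network if and only if it contains no crown.
\end{enumerate}
\end{thm}

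The proof of (i) uses the insertion step of \cite{SJK}. Theorem \ref{thm:lat} covers every network whose global communicator is stubborn. In such a network, any set of agents has a least upper bound in the hierarchy, that is, a weakest agent who is guaranteed to support $s_1$ at least as much as each of them.

A global communicator who is not stubborn makes more posets enforceable, though not all. Let $\mathcal{K}$ be the poset with elements $\mu_1,\dots,\mu_{14}$ and $a_X,d_X$ for all $X\subseteq\{1,\dots,14\}$, whose strict comparisons are
\begin{gather*}
d_X<\mu_t\ \ (t\in X),\qquad \mu_t<a_X\ \ (t\notin X),\\
d_X<a_Y\ \ (X\not\subseteq Y).
\end{gather*}
The third family is exactly what the first two imply by transitivity. Thus $\mathcal{K}$ has three levels, and $a_X$ and $d_X$ are incomparable for every $X$.

\begin{thm}
\label{thm:C1}
Every crown is enforced by a network of type $\mathcal{C}^1$. No network of type $\mathcal{C}^1$ enforces $\mathcal{K}$.
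\end{thm}

Theorem \ref{thm:C1} places no bound on the size of the network. Hence the assumption of a global communicator made in \cite{SST} excludes some patterns of guaranteed modifications, and auxiliary agents cannot restore them.

\section{A Worked Example}
\label{sec:ex}
Consider the ring $u_1\to v_1\to u_2\to v_2\to u_3\to v_3\to u_1$. In addition, each $u_i$ listens to $s_2$, each $v_i$ listens to $s_1$, and both stubborn agents listen to $u_1$. Then $u_1$ is a global communicator, and the proof of Theorem \ref{thm:C1} shows that the six agents of the ring form a crown.

In weighting A, each agent of the ring gives weight $1/2$ to both of its in-neighbours. Weighting B differs in that the edges of the linkage $s_2\to u_1\to v_1$, $s_1\to v_2\to u_3$ have weight $9/10$, and the other edges entering these four agents have weight $1/10$. The exact values of $h$ are as follows.
\begin{center}
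\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccccc}
 & $u_1$ & $v_1$ & $u_2$ & $v_2$ & $u_3$ & $v_3$\\ \hline
A & $\frac13$ & $\frac23$ & $\frac13$ & $\frac23$ & $\frac13$ & $\frac23$\\
B & $\frac1{11}$ & $\frac2{11}$ & $\frac1{11}$ & $\frac{10}{11}$ & $\frac9{11}$ & $\frac{10}{11}$
\end{tabular}
\end{center}
The modification $(v_2,v_3,u_3)$ helps $s_1$ in both cases, as it must because $u_3\prec v_2$. The modification $(v_1,v_3,u_3)$ helps $s_1$ under A and helps $s_2$ under B. By Theorem \ref{thm:lat}, no network with a stubborn global communicator enforces this order on six agents.

\section{CONCLUSIONS AND FUTURE WORKS}
\label{sec:conc}
We asked which hierarchies of supporters a topology can impose in a two-way competition. With auxiliary agents, directed networks impose every finite partial order. If all feedback passes through the competitors, they impose exactly the crown-free orders. Networks with a global communicator lie strictly in between.

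Three questions remain open. We have not characterised the posets enforced by networks of type $\mathcal{C}^1$. We do not know whether there is a constant $k$ such that every poset is enforced by a network in which $k$ agents meet all cycles. Finally, a logarithmic gap separates the two size bounds of Theorem \ref{thm:univ}.

\section*{Appendix A}
In two of the proofs, we first build a digraph in which no edge enters $s_1$ or $s_2$ and every node is reachable from one of them. We then \textit{close} it by adding the edge $(s_1,s_2)$ and an edge from every other node to $s_1$. The result is strongly connected. Closing does not change which pairs are linked, because no linkage uses an edge that enters a stubborn agent.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:univ}:}
List $\Pi$ as $v_1,\dots,v_N$ so that $v_i<v_j$ implies $i<j$. For $0\leq k\leq N$, let $v_i\leq_k v_j$ mean that $i=j$, or that $v_i<v_j$ and $i\leq k$. Each $\leq_k$ is a partial order, and $\leq_N$ is the order of $\Pi$. We construct digraphs $H_k$, in which no edge enters $s_1$ or $s_2$, and injective maps $\varphi_k$ from $\Pi$ to their nodes, such that:
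\begin{enumerate}
\item[H1.] Every node is reachable from $s_1$ or $s_2$, and every $\varphi_k(v)$ is reachable from both.
\item[H2.] For $u\neq v$, the pair $(\varphi_k(u),\varphi_k(v))$ is linked if and only if $v\not\leq_k u$.
\end{enumerate}
By Lemma \ref{lem:link}(ii), closing $H_N$ then gives a network that enforces $\Pi$. For $H_0$, take $N$ nodes that each listen to $s_1$ and $s_2$ only.

\textbf{Construction of $H_k$:}
Let $k\geq1$ and write
\begin{align*}
U=\{v\in\Pi: v\geq v_k\}=\{u_1,\dots,u_r\},\quad u_1=v_k .
\end{align*}
All elements of $U$ are maximal for $\leq_{k-1}$. The order $\leq_k$ arises from $\leq_{k-1}$ by adding $u_1<u_i$ for $i\geq2$.

Write $H=H_{k-1}$ and $\varphi=\varphi_{k-1}$, and rename the node $s_1$ of $H$ as $s'$. Let $\Sigma=\Sigma_r$, and let $\Sigma^*$ be a copy of $\Sigma_r$ with all edges reversed and all nodes starred. Form $H_k$ from the disjoint union of $H$, $\Sigma$ and $\Sigma^*$ by adding the edges
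\begin{gather*}
\varphi(u_i)\to\alpha_i^*,\qquad \delta_i\to\delta_i^*\qquad(1\leq i\leq r),\\
p_0^*\to p_0,\qquad q_0^*\to s' .
\end{gather*}
The node $s_2$ is kept, and the new $s_1$ is $q_0$. Put $\varphi_k(u_1)=p_0$, put $\varphi_k(u_i)=\alpha_i$ for $i\geq2$, and put $\varphi_k=\varphi$ outside $U$.

The only edge entering $H$ from outside is $q_0^*\to s'$, and the only edge entering $\Sigma$ from outside is $p_0^*\to p_0$. These are also the only edges leaving $\Sigma^*$.

The reachability properties of the selector and H1 for $H$ give three paths, where $\leadsto$ denotes a path within one part:
\begin{align*}
R_1&:\ q_0\leadsto\delta_1\to\delta_1^*\leadsto q_0^*\to s',\\
R_2&:\ s_2\leadsto\varphi(u_1)\to\alpha_1^*\leadsto p_0^*\to p_0,\\
R_3&:\ q_0\leadsto\delta_1\to\delta_1^*\leadsto p_0^*\to p_0 .
\end{align*}
Here $R_1$ meets $H$ only in $s'$, $R_2$ meets $\Sigma$ only in $p_0$, and $R_3$ avoids $H$. Every node of $\Sigma^*$ is reachable from a starred output. Together with $R_1,R_2,R_3$, this gives H1 for $H_k$.

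\textbf{Verification of H2:}
Let $u\neq v$. Below, $(P,Q)$ denotes a linkage for $(\varphi_k(u),\varphi_k(v))$ in $H_k$.

\textit{Case 1: $u,v\notin U$.} The path $Q$ enters $H$ at $s'$. Neither path can leave $H$ and return, since a return passes through $s'$ again. So $P$ and the part of $Q$ from $s'$ onwards form a linkage in $H$. Conversely, $R_1$ extends a linkage in $H$ to one in $H_k$. As $\leq_k$ and $\leq_{k-1}$ agree on this pair, H2 follows.

\textit{Case 2: $u,v\in U$.} The path $P$ must contain $p_0$. So there is no linkage if $v=u_1$, which is exactly the case $v\leq_k u$. Suppose that $u=u_i$ and $v=u_j$ with $j\geq2$. Take the two paths of Lemma \ref{lem:sel}(ii), and shorten the first to the single node $p_0$ if $i=1$. Prefixing $R_2$ to the first path gives a linkage.

\textit{Case 3: $u\notin U$, $v\in U$.} Here $v\not\leq_k u$. Take $P$ inside $H$, by H1. Take $Q=R_3$ if $v=u_1$, and take $Q$ inside $\Sigma$ otherwise. These paths are disjoint.

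\textit{Case 4: $u\in U$, $v\notin U$.} Now $P$ uses the edge $p_0^*\to p_0$ and $Q$ uses the edge $q_0^*\to s'$. Each of these edges is used only once, so for some $i$ and $j$ the paths have the form
\begin{align*}
P&:\ s_2\leadsto\varphi(u_i)\to\alpha_i^*\leadsto p_0^*\to p_0\leadsto\varphi_k(u),\\
Q&:\ q_0\leadsto\delta_j\to\delta_j^*\leadsto q_0^*\to s'\leadsto\varphi(v).
\end{align*}
We examine the three parts in turn.
\begin{itemize}
\item Reversing the two pieces in $\Sigma^*$, we get $i=j$ from Lemma \ref{lem:sel}(i).
\item The pieces in $\Sigma$ lead from $p_0$ to $\varphi_k(u)$ and from $q_0$ to $\delta_i$. By Lemma \ref{lem:sel}(i), $u=u_1$ or $u=u_i$. In both cases $u\leq_k u_i$.
\item The pieces in $H$ form a linkage for $(\varphi(u_i),\varphi(v))$. So $v\not\leq_{k-1}u_i$, and hence $v\not\leq_k u_i$ because $v\notin U$.
\end{itemize}
It follows that $v\not\leq_k u$.

Conversely, suppose that $u=u_i$ and $v\not\leq_k u_i$. Property H2 for $H$ supplies the pieces in $H$. Lemma \ref{lem:sel}(i) with $j=i$ supplies those in $\Sigma^*$ and $\Sigma$, where the last piece of $P$ is shortened to $p_0$ if $i=1$. The pieces join into a linkage. This proves H2.

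\textbf{Size:}
Step $k$ adds $20r+4$ nodes, and the values of $r$ sum to $\rho$. Thus $n=2+5N+20\rho\leq25\rho+2$. In a selector, in-degrees are at most two, out-degrees are at most three, and outputs have out-degree one. So all in-degrees in $H_N$ are at most three. Closing adds $n$ edges, all of which enter stubborn agents.

For the lower bound, split $N$ labelled elements into a lower and an upper half. Any set of comparisons from the lower to the upper half is a partial order, which gives $2^{\lfloor N^2/4\rfloor}$ posets. Suppose that each is enforced with at most $M$ edges. Such a network has at most $M$ nodes, so $M\geq\max(N,2)$. There are at most $M^{2M+2+N}\leq M^{5M}$ choices of its edges, its stubborn agents and $\varphi$, and these determine the poset. Hence $5M\log_2M\geq\lfloor N^2/4\rfloor$, which gives $M=\Omega(N^2/\log N)$. \eop

\noindent\textbf{Proof of Theorem \ref{thm:lat}:}
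(i) The non-stubborn agents span no cycle. So we can list the nodes, starting with $s_1$ and $s_2$, such that each later node $v$ follows the set $C$ of its in-neighbours other than itself. Then $h_v=\sum_{i\in C}\lambda_ih_i$, where the $\lambda_i$ are arbitrary positive numbers with sum one, determined by row $v$ of $W$. The values of $h$ at earlier nodes do not depend on this row. Letting one $\lambda_i$ tend to one, we get for every earlier node $u$:
\begin{align}
\label{eq:ins}
\begin{split}
v\preceq u&\iff i\preceq u\ \text{for all}\ i\in C,\\
u\preceq v&\iff u\preceq i\ \text{for all}\ i\in C.
\end{split}
\end{align}

The first two nodes form the lattice $s_2\prec s_1$. Suppose that the classes of the nodes before $v$ form a lattice $L'$, and let $\ell$ and $\ell'$ be the meet and the join of $C$ in $L'$. By eqn. \eqref{eq:ins}, $u\preceq v$ exactly when $u\preceq\ell$, and $v\preceq u$ exactly when $\ell'\preceq u$. If $\ell=\ell'$, then $v$ joins this class.

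Otherwise $v$ forms a new class with $\ell\prec v\prec\ell'$. Two old elements below $v$ have their old join below $\ell$, so the old joins remain joins. The join of $v$ with an old element $u$ is $v$ if $u\preceq\ell$, and is $\ell'\vee u$ otherwise. Meets behave dually. Thus we get a lattice with one more element, having $L'$ as a sublattice. By induction, the hierarchy is a dismantlable lattice.

(ii) Add the least and the greatest element of $L$ to each sublattice $L_i$. We get a chain of sublattices that starts from these two elements and grows by one element at a time. Name the two elements $s_2$ and $s_1$, respectively. When $v$ is added to a sublattice $L'$, let $\ell$ be the join of the elements of $L'$ below $v$, and let $\ell'$ be the meet of those above $v$. Both lie in $L'$, and $\ell<v<\ell'$. Let $v$ listen to $\ell$ and $\ell'$, and close the resulting digraph. Every cycle then contains $s_1$. By eqn. \eqref{eq:ins} and induction, the hierarchy is $L$.

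(iii) By (i) and Lemma \ref{lem:KR}, an enforced poset has no crown. Conversely, let $\Pi$ have no crown. We may assume that $|\Pi|\geq2$. By (ii) and Lemma \ref{lem:KR}, it suffices to show that the MacNeille completion of $\Pi$ has no crown.

Suppose that it has one, and choose one with the fewest elements outside $\Pi$. By duality and relabelling, we may assume that $v_k\notin\Pi$. Since $u_2\not\leq v_k$, some $v\in\Pi$ satisfies $v\geq v_k$ and $u_2\not\leq v$. Note that $u_1,u_k\leq v$. Let $j\geq3$ be least with $u_j\leq v$. Then $u_1,\dots,u_j,v_1,\dots,v_{j-1},v$ form a crown with fewer elements outside $\Pi$, a contradiction. \eop

\noindent\textbf{Proof of Theorem \ref{thm:C1}:}

\textbf{Crowns:}
For $k\geq3$, take the ring $u_1\to v_1\to u_2\to\dots\to v_k\to u_1$. Add the edges $s_2\to u_i$ and $s_1\to v_i$ for all $i$, and the edges $u_1\to s_1$ and $u_1\to s_2$. This digraph is strongly connected, and every cycle contains $u_1$.

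The value $h_{v_i}$ is an average of $h_{u_i}$ and $1$, and $h_{u_{i+1}}$ is an average of $h_{v_i}$ and $0$. So $u_i,u_{i+1}\preceq v_i$. For $j\notin\{i,i+1\}$, the paths $s_2\to u_i\to v_i$ and $s_1\to v_{j-1}\to u_j$ are disjoint, so $u_j\not\preceq v_i$. This is eqn. \eqref{eq:crown}.

\textbf{Reduction to seven indices:}
Suppose that a network with a global communicator $m$ enforces $\mathcal{K}$, and identify the elements of $\mathcal{K}$ with their nodes. The poset $\mathcal{K}$ contains a crown, formed by $\mu_1,\mu_2,\mu_3$ and the three $a_X$ for which the complement of $X$ is a pair in $\{1,2,3\}$. By Theorem \ref{thm:lat}, $m$ is not stubborn.

For each $X$, fix a linkage $(P_X,Q_X)$ for $(a_X,d_X)$. Split $\{1,\dots,14\}$ into sets $J$ and $J'$ of size seven. We may assume that
\begin{itemize}
\item[$(*)$] every subset of $J$ equals $X\cap J$ for some $X$ with $m\notin Q_X$.
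\end{itemize}
Indeed, suppose that $(*)$ fails for a subset $Y$. Then $m\in Q_X$, and so $m\notin P_X$, for all $X$ with $X\cap J=Y$. The complements of these sets $X$ meet $J'$ in every possible subset. Exchange $s_1$ and $s_2$, which reverses $\preceq$ and swaps the two paths of each linkage. Also exchange each $a_X$ with $d_{X^c}$, which reverses $\mathcal{K}$. The network again enforces $\mathcal{K}$, and $(*)$ now holds with $J'$ in place of $J$.

For each two-element set $e\subset J$, use $(*)$ to choose $X$ with $X\cap J=J\setminus e$ and $m\notin Q_X$. Denote its nodes and paths by $a_e,d_e,P_e,Q_e$. Then
\begin{align}
\label{eq:pairs}
\mu_t\preceq a_e\ \ (t\in e),\qquad d_e\preceq\mu_t\ \ (t\in J\setminus e).
\end{align}
Call $e$ \textit{direct} if, for some $t\in e$, a path from $s_2$ to $\mu_t$ avoids both $m$ and $Q_e$.

\textbf{No three direct pairs are mutually disjoint:}
Suppose that $e_1,e_2,e_3$ are, with witnesses $t_i\in e_i$. We obtain linkages for $(\mu_{t_i},d_{e_i})$ in which both paths avoid $m$. By eqn. \eqref{eq:pairs}, $d_{e_j}\preceq\mu_{t_i}$ for $i\neq j$. This contradicts Lemma \ref{lem:three}.

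A maximal family of disjoint direct pairs therefore covers at most four elements of $J$. Let $t_1,t_2,t_3$ be three of the others. None of the pairs $e_i=\{t_1,t_2,t_3\}\setminus\{t_i\}$ is direct. We abbreviate the subscript $e_i$ to $i$.

\textbf{The contradiction:}
Fix $i$ and take $t\in e_i$. By Lemma \ref{lem:last}, a path from $s_2$ to $\mu_t$ last meets $P_i\cup Q_i$ on $P_i$. So $\mu_t$ is reachable from $s_2$ while avoiding $Q_i$. As $e_i$ is not direct, such a route contains $m$. Thus $m$ is reachable from $s_2$ while avoiding $Q_i$.

Next, a path from $s_1$ to $\mu_{t_i}$ last meets $P_i\cup Q_i$ on $Q_i$, again by Lemma \ref{lem:last}. Follow $Q_i$ to that node and then continue along the path. This gives a path $Q_i'$ from $s_1$ to $\mu_{t_i}$ that avoids $P_i$. If $m$ were on $Q_i'$, it would come after the last node on $Q_i$, since $m\notin Q_i$. Then $\mu_{t_i}$ would be reachable from $s_2$ through $m$ while avoiding $Q_i$, contrary to $d_i\preceq\mu_{t_i}$. Hence $m\notin Q_i'$.

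By eqn. \eqref{eq:pairs}, Lemma \ref{lem:three} applies to the linkages $(P_i,Q_i')$ for $(a_i,\mu_{t_i})$. So for some $i\neq j$, the last node $x$ of $Q_j'$ on $P_i$ comes before $m$ on $P_i$. Since $\mu_{t_j}\preceq a_i$, Lemma \ref{lem:last} shows that $Q_j'$ does not meet $Q_i$ after $x$. Following $P_i$ to $x$ and then $Q_j'$, we reach $\mu_{t_j}$ from $s_2$ while avoiding both $m$ and $Q_i$. As $t_j\in e_i$, the pair $e_i$ is direct, a contradiction. \eop

\section*{Appendix B}
\noindent\textbf{Proof of Lemma \ref{lem:link}:}
(i) Let $\mathbf{e}_i$ denote the $i$-th unit vector. The supports satisfy
\begin{align}
\label{eq:sig}
\sigma=(I-\beta)W\sigma+\beta_{s_1}\mathbf{e}_{s_1}.
\end{align}
At each non-stubborn node, both $\sigma$ and $h$ equal their weighted average over the in-neighbours. By the maximum principle, $\sigma_i=\sigma_{s_2}+(\sigma_{s_1}-\sigma_{s_2})h_i$ for all $i$. Suppose that $\sigma_{s_1}\leq\sigma_{s_2}$. Then $\sigma$ is least at $s_1$ and greatest at $s_2$, and rows $s_1$ and $s_2$ of eqn. \eqref{eq:sig} give $\sigma_{s_1}\geq1$ and $\sigma_{s_2}\leq0$, which is absurd. So $\sigma_{s_1}>\sigma_{s_2}$, and the first claim follows.

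Let $\tilde W$ and $\tilde\sigma$ be the weights and supports after the modification. Subtracting the two instances of eqn. \eqref{eq:sig}, we get
\begin{align*}
\tilde\sigma-\sigma=w(1-\beta_b)(\sigma_a-\sigma_d)\big(I-(I-\beta)\tilde W\big)^{-1}\mathbf{e}_b .
\end{align*}
The inverse is non-negative with a positive diagonal. Averaging the entries proves the second claim.

(ii) Given a linkage for $(a,d)$, let the weights of all its edges tend to one. Then $h_a\to0$ and $h_d\to1$, so $d\not\preceq a$.

Conversely, suppose that $h_a<h_d$ for some weighting. Let $Z$ be the set of nodes having a path to $d$ on which $h\geq h_d$ throughout. As $h_d>0$, we have $s_2\notin Z$. Suppose that also $s_1\notin Z$, and let $Z'$ consist of the nodes of $Z$ at which $h$ is greatest. No in-neighbour of $i\in Z'$ has a larger value than $i$, since it would belong to $Z$. As $h_i$ is their average, all in-neighbours of $i$ have the value $h_i$ and lie in $Z'$. Thus no edge enters $Z'$ from outside, contrary to strong connectivity. So some path from $s_1$ to $d$ has $h\geq h_d$ throughout. By symmetry, some path from $s_2$ to $a$ has $h\leq h_a$ throughout. The two paths are disjoint.

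(iii) Let $d\preceq a$ and fix $\beta$. By Cramer's rule,
\begin{align*}
f(W)=(\sigma_a-\sigma_d)\det(I-(I-\beta)W)
\end{align*}
is affine in each row of $W$. The determinant is positive, so $f\geq0$. Each row ranges over a relatively open simplex, on which a non-negative affine function with a zero vanishes identically. Changing one row at a time, we see that if $f$ vanishes for one $W$, then it vanishes for all $W$. Since $h$ does not depend on $\beta$, part (i) then shows that $a$ and $d$ are equivalent. \eop

\noindent\textbf{Proof of Lemma \ref{lem:sel}:}
The return edges form two trees, rooted at $p_{2r}$ and $q_{2r}$. The tree path from $p_{2r}$ to $\alpha_i$ uses the nodes $z_t$ with $t\in A_i$, and the tree path from $q_{2r}$ to $\delta_j$ uses the nodes $y_t$ with $t\in D_j$, where
\begin{align*}
A_i&=\{2i-1\}\cup\{2l: i<l\leq r\},\\
D_j&=\{2j\}\cup\{2l-1: j<l\leq r\}.
\end{align*}
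These sets share $2j$ if $i<j$, share $2i-1$ if $i>j$, and are disjoint if $i=j$.

Fix $i$. Let $P$ visit $p_0,\dots,p_{2r}$, through $o_t$ for $t\in D_i$ and through $y_t$ otherwise, and then follow its tree to $\alpha_i$. Let $Q$ visit $q_0,\dots,q_{2r}$, through $o_t$ for $t\in A_i$ and through $z_t$ otherwise, and then follow its tree to $\delta_i$. These are disjoint paths, because $A_i\cap D_i=\emptyset$. For $j\neq i$, the path $Q$ contains $\alpha_j$, as $2j-1\notin A_i$. This proves (ii) and one direction of (i).

For the other direction, let $P$ from $p_0$ to $\alpha_i$ and $Q$ from $q_0$ to $\delta_j$ be disjoint. We claim that, for each $t\leq 2r$, the path $P$ begins by visiting $p_0,\dots,p_t$ along forward edges, and $Q$ begins likewise with $q_0,\dots,q_t$. Assume this for $t-1$.

The next node of $P$ is $y_t$ or $o_t$. Suppose that it is $y_t$ and that $P$ does not proceed to $p_t$. An edge leaving $y_l$ leads either to a $y$-node of smaller index or to $p_l$, and $P$ has already visited $p_l$ for $l<t$. So $P$ stays among the $y$-nodes and cannot end at $\alpha_i$. Hence $y_t$ is followed by $p_t$ on $P$. In the same way, the next node of $Q$ is $z_t$ or $o_t$, and $z_t$ is followed by $q_t$. At most one path takes $o_t$. The other then occupies the next node of its own lane, so the path at $o_t$ must also stay in its lane. This proves the claim.

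All nodes $p_t$ and $q_t$ have now been used, so the rest of each path follows its tree. If $t\in A_i\cap D_j$, then $z_t\in P$ and $y_t\in Q$. Both paths must then have used $o_t$ at stage $t$, which is impossible. Hence $i=j$. \eop

\noindent\textbf{Proof of Lemma \ref{lem:last}:}
If $x\in Q$, follow $Q$ to $x$ and then the rest of the walk. This reaches $v$ from $s_1$ while avoiding $P$. So $(a,v)$ is linked, and $v\not\preceq a$. The second statement is symmetric. \eop

\noindent\textbf{Proof of Lemma \ref{lem:three}:}
Deleting the self-loops and the edges entering $m$ leaves an acyclic digraph. Number the nodes increasingly along its edges. Let $P_i^+$ be the part of $P_i$ from $m$ onwards, or all of $P_i$ if $m\notin P_i$. The numbers increase along each $P_i^+$ and each $Q_i$.

Suppose that the conclusion fails. By Lemma \ref{lem:last}, the following then hold for all $i\neq j$:
\begin{enumerate}
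\item[(a)] the last node of $P_j$ on $P_i\cup Q_i$ lies on $Q_i$;
\item[(b)] the last node of $Q_j$ on $P_i\cup Q_i$ lies on $P_i^+$.
\end{enumerate}
Let $v$ be the highest-numbered node that lies in at least two of the three sets $P_i^+\cup Q_i$. It exists because $s_1$ lies in all three. If $v\in P_i^+\cap P_j^+$ with $i\neq j$, then (a) gives a higher such node. If $v\in Q_i\cap Q_j$, then (b) does. So, after relabelling, $v\in P_1^+\cap Q_2$.

By (a) and the choice of $v$, the path $P_1$ does not meet $P_3\cup Q_3$ after $v$. By (b) and the choice of $v$, neither does $Q_2$. Now compare $Q_2$ with the walk that follows $Q_2$ to $v$ and then $P_1$ to $a_1$. The two have the same last node on $P_3\cup Q_3$. By Lemma \ref{lem:last}, this node lies on $P_3$ because $d_2\preceq a_3$, and it lies on $Q_3$ because $d_3\preceq a_1$. But $P_3$ and $Q_3$ are disjoint. \eop

\end{document}
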